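\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathcal V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{Design-Optimal Online Regression via Causal Subspace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does an online forecaster lose by not knowing the future inputs? We show that, for the square loss and the unit ball of any UMD space, it loses only a constant factor. On every input sequence, a single forecaster attains, up to this factor, the minimax regret of the game in which that sequence is announced in advance. A decoupling inequality for the norm is necessary for such a guarantee. For an arbitrary norm, the value of the game with announced inputs is determined, up to logarithms, by a trade-off between the dimension of a subspace and its approximation error.

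For the trace norm we attain this value, up to logarithms, in polynomial time. The forecaster approximates each input by a combination of the inputs seen so far, and chooses the coefficients by matrix load balancing. This gives efficient forecasters that are nearly optimal on every design for $\ell_1$-constrained regression, multiple kernel learning, matrix completion, and dynamic regret in an arbitrary RKHS. The last application answers a question of Rokhlin and Karapetyants (2026) on Mat\'ern kernels.
\end{abstract}

\section{Introduction}

The difficulty of online regression depends on the sequence of inputs, called the design. The Vovk--Azoury--Warmuth (VAW) forecaster \cite{Vovk01,AW01} and its kernel version KAAR \cite{GKV04} adapt to the design automatically: their regret involves the log-determinant of the Gram matrix that actually occurs. This property relies on the comparators being measured in a Hilbert norm. Many important constraints are of a different kind. Examples are the $\ell_1$ norm, the sum of RKHS norms used in multiple kernel learning, the trace norm, and the path length of a time-varying comparator.

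A natural benchmark for any such class is the minimax regret $\Val(Z)$ of a forecaster that is told the whole design $Z$ at the start. Fixed-design games are studied in \cite{BKMTW15,GGHS19} for linear regression, and in \cite{Mourtada} for Gaussian models under the logarithmic loss. Knowledge of the design can be decisive: online isotonic regression has regret $\widetilde O(T^{1/3})$ with it and linear regret without it \cite{KKM16}. For this reason the general theory of Rakhlin and Sridharan \cite{RS14} uses complexities of worst-case trees of inputs. Efficient algorithms with optimal worst-case rates have been built for particular classes, such as H\"older and Besov balls \cite{GG15,LGW25}.

The closest earlier work is that of Foster, Rakhlin and Sridharan \cite{FRS17}. For Lipschitz losses and UMD norms, they bound the regret by the Rademacher complexity of the realized design, and they show that a one-sided UMD property is necessary. An efficient version for the trace norm is given in \cite{FRS18}. For the square loss, however, the Rademacher complexity can be far larger than $\Val(Z)$. Already for constant predictors it is of order $\sqrt T$ rather than $\ln T$.

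Our starting point is the paper of Rokhlin and Karapetyants \cite{RK26} on dynamic regret in an RKHS. They fix a finite-dimensional subspace, run the discounted VAW forecasters of \cite{JC24} on it, and pay for the dimension and for the uniform approximation error. They ask whether their rates for Mat\'ern kernels can be improved, and whether the data-dependent projection arguments of \cite{JGR19,ZGGR21} have a counterpart for path-length bounds. Behind these questions is a more general one: can a forecaster compete with the best subspace chosen \emph{after} the design is known, and would that be optimal?

We give three answers. First, for every norm, the best subspace in hindsight determines $\Val(Z)$ up to logarithms. Second, for the unit ball of every UMD space there is a forecaster with
\[
\text{regret}\le C\,\Val(Z)\qquad\text{for all horizons, designs and labels},
\]
where $C$ is at most an absolute multiple of the UMD constant. Third, for the trace norm, and hence for all four examples above, the same holds up to logarithms in polynomial time. To our knowledge, the second and third statements are new already for the $\ell_1$ ball.

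Section~2 introduces causal approximations, in which each input is approximated by a linear combination of the inputs seen so far. Any such approximation reduces regression to a linear prediction problem for the residuals (Lemma~\ref{lem:reduction}). Any subspace gives a causal approximation at a logarithmic cost per dimension (Lemma~\ref{lem:causal}).

Section~3 treats a known design. Convex duality turns the absence of a good subspace into a strategy for the adversary, which yields the characterization of $\Val(Z)$ (Theorem~\ref{thm:fixed}).

Section~4 removes the knowledge of the design (Theorem~\ref{thm:umd}). The main step is to freeze one play of an adversary that chooses inputs adaptively, and to give fresh random signs to the martingale differences of its comparator. The result is an adversary for the frozen design. We also show that a geometric assumption cannot be avoided (Theorem~\ref{thm:necessary}).

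Section~5 contains the polynomial-time forecaster (Theorem~\ref{thm:efficient}). Section~6 applies it to matrix completion, sums of kernels and dynamic regret.

\section{Causal approximation and the basic forecaster}

Let $E\ne\{0\}$ be a real normed space with dual $E^*$. In round $t$ the forecaster receives $z_t\in E$ with $\|z_t\|\le1$, predicts $\hat y_t$, and observes $y_t\in[-1,1]$. Its regret against $w\in E^*$ is
\[
\Reg_T(w)=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T\bigl(y_t-\langle w,z_t\rangle\bigr)^2 .
\]
When $E^*$ is a space of functions, $z_t$ is the evaluation at a point $x_t$. We identify a sequence $z_{1:T}$ with the operator $Z:\R^T\to E$ given by $Ze_t=z_t$. For $R\ge1$ put
\[
\Val(Z;R)=\inf\ \sup_{y_{1:T}}\ \sup_{\|w\|\le R}\Reg_T(w),\qquad \Val(Z)=\Val(Z;1),
\]
where the infimum is over forecasters that know $Z$ and see the labels sequentially.

We write $|\cdot|$ for the Euclidean norm and regard $\R^t$ as the span of $e_1,\dots,e_t$. For a subspace $V\subset\R^T$, the orthogonal projectors onto $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$. The symbols $\eps_t,\eps_t'$ denote independent uniform signs. A sequence $(v_t)$ is \emph{predictable} if $v_t$ is a function of $\eps_{<t}=(\eps_1,\dots,\eps_{t-1})$. The letters $c,C$ without indices denote positive absolute constants.

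A \emph{causal approximation} of $Z$ is a sequence of vectors $c_t\in\R^t$. Its residuals are
\[
r_t=z_t-Zc_t=z_t-\sum_{s\le t}c_{t,s}z_s .
\]
Let $\Phi_0:E\to\R$ be given. Suppose that, after seeing $z_t$, we select $c_t$ and a convex function $\Phi_t:E\to\R$ such that
\begin{equation}\label{eq:potential}
\tfrac12\bigl[\Phi_t(x+r_t)+\Phi_t(x-r_t)\bigr]\le\Phi_{t-1}(x),\qquad x\in E.
\end{equation}
Put $g_t=(y_t-\hat y_t)/2$, $X_t=\sum_{s\le t}g_sr_s$ and $G_t=\sum_{s\le t}g_sc_s$. Define
\begin{align*}
p_t&=\tfrac12\bigl[\Phi_t(X_{t-1}+r_t)-\Phi_t(X_{t-1}-r_t)\bigr],\\
h_t(u)&=p_t+2\langle G_{t-1},c_t\rangle+\sum_{s<t}c_{t,s}\hat y_s-(1-c_{t,t})u .
\end{align*}
As in defensive forecasting \cite{VTS05}, we predict
\begin{equation}\label{eq:prediction}
\hat y_t=
\begin{cases}
1,&\text{if }h_t(1)\ge0,\\
-1,&\text{if }h_t(1)<0\text{ and }h_t(-1)\le0,\\
\text{the root of $h_t$ in $(-1,1)$},&\text{otherwise}.
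\end{cases}
\end{equation}

\begin{lemma}\label{lem:reduction}
For every $w\in E^*$, the forecaster \eqref{eq:prediction} satisfies
\[
\Reg_T(w)\le4\Bigl(\sum_{t=1}^T|c_t|^2+\Phi_0(0)+\sup_{x\in E}\bigl[\langle w,x\rangle-\Phi_T(x)\bigr]\Bigr).
\]
\end{lemma}

\begin{proof}
The rule \eqref{eq:prediction} ensures $|g_t|\le1$ and $g_th_t(\hat y_t)\le0$. Let $d\in\R^T$ have coordinates $d_t=\langle w,z_t\rangle-\hat y_t$, and let $\hat y$ be the vector of predictions. Then $\Reg_T(w)=4\sum_tg_td_t-|d|^2$. By the definition of $r_t$,
\[
d_t=\langle w,r_t\rangle+\langle c_t,d\rangle+\langle c_t,\hat y\rangle-\hat y_t .
\]
Since $4\langle G_T,d\rangle-|d|^2\le4|G_T|^2$, it follows that
\[
\tfrac14\Reg_T(w)\le\langle w,X_T\rangle+|G_T|^2+\sum_tg_t\bigl(\langle c_t,\hat y\rangle-\hat y_t\bigr).
\]
We have $|G_T|^2\le\sum_t\bigl(2g_t\langle G_{t-1},c_t\rangle+|c_t|^2\bigr)$. Convexity and \eqref{eq:potential} give $\Phi_t(X_t)\le\Phi_{t-1}(X_{t-1})+g_tp_t$, so that $0\le\Phi_0(0)-\Phi_T(X_T)+\sum_tg_tp_t$. Therefore
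\[
\tfrac14\Reg_T(w)\le\langle w,X_T\rangle-\Phi_T(X_T)+\Phi_0(0)+\sum_t|c_t|^2+\sum_tg_th_t(\hat y_t),
\]
and the last sum is nonpositive.
\end{proof}

If the design is known, we can fix all the $c_t$ in advance and take $\Phi_t(x)=R\,\Ex\|x+\sum_{s>t}\eps_sr_s\|$. Hence every causal approximation satisfies
\begin{equation}\label{eq:known_upper}
\Val(Z;R)\le4\sum_t|c_t|^2+4R\,\Ex\Bigl\|\sum_t\eps_tr_t\Bigr\|.
\end{equation}

Call a norm $\alpha$ on the operators $Y:\R^T\to E$ \emph{ideal} if $\alpha(YQ)\le\alpha(Y)\|Q\|_{\rm op}$ for every $T\times T$ matrix $Q$. The main example is
\[
\ell(Y)=\bigl(\Ex\|Y\xi\|^2\bigr)^{1/2},\qquad \xi\sim N(0,I_T).
\]

\begin{lemma}\label{lem:causal}
Let $\alpha$ be an ideal norm, $V\subset\R^T$ a subspace, and $0<\delta\le1$. There is a causal approximation with
\[
\sum_t|c_t|^2\le2\dim V\,\ln\frac1\delta,\qquad \alpha(r_{1:T})\le\alpha(Z\Pi_V^\perp)+\delta\,\alpha(Z\Pi_V).
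\]
\end{lemma}

\begin{proof}
Choose an orthogonal matrix $O$ such that $U=(\Pi_V^\perp+\delta\Pi_V)O$ is upper triangular with positive diagonal. Put $c_t=e_t-Ue_t\in\R^t$. The residuals form the operator $ZU$, which gives the second inequality. Since $|Ue_t|\le1$,
\[
|c_t|^2\le2(1-U_{tt})\le-2\ln U_{tt}.
\]
The first inequality follows from $\prod_tU_{tt}=\delta^{\dim V}$.
\end{proof}

\section{Minimax regret for a known design}

For an ideal norm $\alpha$ define the subspace complexity
\[
\Lambda_\alpha(Z;R)=\min_{V\subset\R^T}\bigl\{\dim V+R\,\alpha(Z\Pi_V^\perp)\bigr\}.
\]
Here $V$ is a space of prediction sequences. A space of functions gives such a $V$ by evaluation along the design. A similar projection device is used in \cite{DHL17} to bound the offline prediction error of the Lasso.

We first construct adversaries. Part (a) of the next lemma is used in this section, and part (b) in Section~4.

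\begin{lemma}\label{lem:adversary}
Let $w_1,\dots,w_T\in E^*$ be nonrandom. Put $S=\Ex\|\sum_t\eps_tw_t\|$ and $A=\sum_t|\langle w_t,z_t\rangle|$, and let $\tau>0$.
\begin{enumerate}
\item[(a)] If $3\tau S\le R$, then $\Val(Z;R)\ge\tau A-\tau^2\sum_{s,t}\langle w_t,z_s\rangle^2$.
\item[(b)] If $3\tau S\le1$, then $4\Val(Z)\ge\tau A-\tau^2\sum_{s\le t}\langle w_t,z_s\rangle^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the signs of some $w_t$, we may assume $\langle w_t,z_t\rangle\ge0$. Let $\theta_t$ be the indicator of the event that $\|\sum_{i\le j}\eps_iw_i\|\le2S$ for all $j<t$. This sequence is predictable, and $\Ex\theta_t\ge1/2$ by Doob's maximal inequality. Jensen's inequality gives $\|w_t\|\le S$. Hence
\[
w=\tau\sum_t\theta_t\eps_tw_t
\]
always has norm at most $3\tau S$.

(a) Use the labels $y_s=\eps_s$. Every forecaster has expected loss at least $1$ in each round. Its expected regret against $w$ is therefore at least $\sum_s\Ex[2\eps_s\langle w,z_s\rangle-\langle w,z_s\rangle^2]$. By orthogonality of martingale differences,
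\[
\Ex\,\eps_s\langle w,z_s\rangle=\tau\,\Ex\theta_s\,\langle w_s,z_s\rangle\ge\frac\tau2\langle w_s,z_s\rangle,\qquad
\Ex\langle w,z_s\rangle^2\le\tau^2\sum_t\langle w_t,z_s\rangle^2 .
\]

(b) Put $\mu_s=\Ex[\langle w,z_s\rangle\mid\eps_{<s}]\in[-1,1]$ and
\[
\Delta_s=\langle w,z_s\rangle-\mu_s=\tau\sum_{t\ge s}\theta_t\eps_t\langle w_t,z_s\rangle .
\]
Use the labels $y_s=(\mu_s+\eps_s)/2$ and the comparator $w/2$. In round $s$ the forecaster has expected loss at least $1/4$, and the comparator has loss $(\eps_s-\Delta_s)^2/4$. The expected regret is thus at least $\frac14\sum_s\Ex[2\eps_s\Delta_s-\Delta_s^2]$, which is estimated as in (a).
\end{proof}

Let $\alpha^*$ be the norm dual to $\alpha$ under the pairing $\sum_t\langle w_t,r_t\rangle$.

\begin{lemma}\label{lem:duality}
Let $E$ be finite-dimensional and $\alpha$ an ideal norm. Suppose that $K\ge1$ and that $\Ex\|\sum_t\eps_tw_t\|\le K\alpha^*(w_{1:T})$ for all $w_1,\dots,w_T\in E^*$. Then
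\[
\Val(Z;R)\ge\frac{\Lambda_\alpha(Z;R)}{16K}.
\]
\end{lemma}

\begin{proof}
Consider the convex problem
\[
\Lambda'=\min_{M\in\R^{T\times T}}\bigl\{\|M\|_{\rm HS}^2+R\,\alpha(Z(I-M))\bigr\},
\]
and let $M$ be a minimizer. Let $V$ be spanned by the left singular vectors of $I-M$ whose singular values are below $1/2$. Each of these orthonormal vectors $v$ satisfies $|M^\top v|\ge1/2$, so $\dim V\le4\|M\|_{\rm HS}^2$. Inverting the other singular values gives $\Pi_V^\perp=(I-M)Q$ with $\|Q\|_{\rm op}\le2$. Consequently $\Lambda_\alpha(Z;R)\le4\Lambda'$.

Now write $R\alpha$ as a maximum over the dual ball of radius $R$, and exchange the minimum and the maximum. Minimizing over the entries of $M$, we find
\[
\Lambda'=\max_{\alpha^*(w_{1:T})\le R}\Bigl\{\sum_t\langle w_t,z_t\rangle-\frac14\sum_{s,t}\langle w_t,z_s\rangle^2\Bigr\}.
\]
A maximizer has $S\le KR$. Lemma~\ref{lem:adversary}(a) with $\tau=1/(4K)\le1/4$ gives $\Val(Z;R)\ge\tau\Lambda'$.
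\end{proof}

\begin{theorem}\label{thm:fixed}
For every normed space, every design of length $T\ge2$, and every $R\ge1$,
\[
\frac{c}{\ln T}\,\Lambda_\ell(Z;R)\le\Val(Z;R)\le C\ln(RT)\,\Lambda_\ell(Z;R).
\]
\end{theorem}

\begin{proof}
In any normed space, $\Ex\|\sum_t\eps_tr_t\|\le\sqrt{\pi/2}\,\ell(r_{1:T})$. The upper bound follows from \eqref{eq:known_upper} and Lemma~\ref{lem:causal} with $\delta=1/(RT)$. Indeed, $\ell(Z)\le T$, so $R\delta\,\ell(Z\Pi_V)\le\min\{1,\dim V\}$.

For the lower bound, the Hahn--Banach theorem allows us to replace $E$ by the span of the inputs. Thus $\dim E\le T$. Pisier's bound on the $K$-convexity constant \cite[Chapters~2 and~3]{Pisier89} states that $\ell(w_{1:T})\le C\ln(e\dim E)\,\ell^*(w_{1:T})$ for all sequences in $E^*$. Hence Lemma~\ref{lem:duality} applies with $K=C\ln T$.
\end{proof}

\section{An unknown design}

Every function $w:\{-1,1\}^N\to E^*$ has a unique expansion $w=w_0+\sum_{t=1}^N\eps_tw_t$ with $w_0$ constant and $(w_t)$ predictable. Define
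\[
\chi=\chi(E^*)=\sup\Bigl\{\Ex\Bigl\|\sum_{t=1}^N\eps_t'w_t\Bigr\|:\ N\ge1,\ \max_{\eps}\|w(\eps)\|\le1\Bigr\}.
\]
This is a version of one of Garling's randomized UMD constants \cite{Garling90}. Clearly $\chi\ge1$, with equality for Hilbert spaces.

Recall that the $\mathrm{UMD}_p$ constant of a space is the largest factor by which changing the signs of the differences can increase the $L_p$ norm of a martingale. The sums $\sum_t\eps_t'w_t$ and $\sum_t\eps_t'\eps_tw_t$ have the same law, and $\|w-w_0\|\le2$. So $\chi$ is at most twice the $\mathrm{UMD}_p$ constant of $E^*$, for any $1<p<\infty$. In particular, $\chi$ is finite for the spaces $L_p$, $W^{s,p}$, $B^s_{p,q}$ and the Schatten classes $S_p$ with $1<p,q<\infty$, and for their subspaces and quotients \cite{HNVW16}.

\subsection{A constant competitive ratio}

We need two properties of $\Val$, with the convention $\Val(\emptyset)=0$. First, $\Val(z_{1:t})$ is nondecreasing in $t$: after round $t$ the adversary may use the labels $\langle w,z_s\rangle$ of any comparator, and the regret against that comparator cannot decrease. Second, appending zero inputs does not change $\Val$, since the forecaster can predict $0$ on them.

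\begin{lemma}\label{lem:tree}
Let $(\zeta_t)_{t\le N}$ be a predictable sequence in the unit ball of $E$, and let $(\mu_t)_{t\le N}$ be a predictable real sequence. Put
\begin{equation}\label{eq:Psi}
\Psi(w)=\sum_{t=1}^N\Bigl[4\eps_t\bigl(\langle w,\zeta_t\rangle-\mu_t\bigr)-\bigl(\langle w,\zeta_t\rangle-\mu_t\bigr)^2\Bigr].
\end{equation}
If $\chi<\infty$, then $\Ex\sup_{\|w\|\le1}\Psi(w)\le640\chi\,\Ex\,\Val(\zeta_{1:N})$.
\end{lemma}

\begin{proof}
For each $\eps$ choose a maximizer $w(\eps)$, which exists by weak$^*$ compactness. Expand it as $w=w_0+\sum_t\eps_tw_t$. Since $\zeta_s$ and $\mu_s$ depend only on $\eps_{<s}$,
\[
\Ex\,\eps_s\bigl(\langle w,\zeta_s\rangle-\mu_s\bigr)=\Ex\langle w_s,\zeta_s\rangle,\qquad
\Ex\bigl(\langle w,\zeta_s\rangle-\mu_s\bigr)^2\ge\sum_{t\ge s}\Ex\langle w_t,\zeta_s\rangle^2 .
\]
Therefore
\[
\Ex\Psi(w)\le\Ex\sum_t\pi_t,\qquad \pi_t=4|\langle w_t,\zeta_t\rangle|-\sum_{s\le t}\langle w_t,\zeta_s\rangle^2 .
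\]
The sequence $v_t=\Val(\zeta_{1:t})$ is predictable, nonnegative and nondecreasing. For $j\in\mathbb Z$ put
\[
I_j=\{t:\ 2^{j-1}<v_t\le2^j\},\qquad S_j=\Ex_{\eps'}\Bigl\|\sum_{t\in I_j}\eps_t'w_t\Bigr\| .
\]

Fix $\eps$, so that all the $\zeta_t$ and $w_t$ become nonrandom, and suppose $I_j\neq\emptyset$. Apply Lemma~\ref{lem:adversary}(b) to the design $\zeta_1,\dots,\zeta_{\max I_j}$ and the vectors $w_t\mathbf 1_{\{t\in I_j\}}$, with $\tau=1/(4+3S_j)$. As $\tau\le1/4$, we obtain $4\cdot2^j\ge\frac\tau4\sum_{t\in I_j}\pi_t$, that is,
\[
\sum_{t\in I_j}\pi_t\le16\cdot2^j(4+3S_j).
\]
The same argument shows that the rounds with $v_t=0$ contribute at most $0$ in total.

It remains to average over $\eps$. The event $\{\min I_j=t\}$ is determined by $\eps_{<t}$. Condition on a value of $\eps_{<t}$ in this event. The coefficients $w_u\mathbf 1_{\{u\in I_j\}}$, $u\ge t$, are predictable in the remaining signs. Since $I_j$ is an interval, $\sum_{u\in I_j}\eps_uw_u$ is a difference of two values of the martingale $\Ex[w\mid\eps_{\le u}]$, and so has norm at most $2$. By the definition of $\chi$, the conditional mean of $S_j$ is at most $2\chi$. Hence
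\[
\Ex\sum_t\pi_t\le16(4+6\chi)\,\Ex\sum_{j:\,I_j\ne\emptyset}2^j\le160\chi\cdot4\,\Ex v_N. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:umd}
Assume $\chi(E^*)<\infty$. There is a deterministic forecaster, knowing neither the horizon nor the future inputs, such that for all $T$, $z_{1:T}$ and $y_{1:T}$,
\[
\sup_{\|w\|\le1}\Reg_T(w)\le640\,\chi(E^*)\,\Val(z_{1:T}).
\]
\end{theorem}

\begin{proof}
We convert Lemma~\ref{lem:tree} into a forecaster by the relaxation method of \cite{RS14,FRS15}. For a history $H=(z_{1:t},y_{1:t})$ put $L_H(w)=\sum_{s\le t}(y_s-\langle w,z_s\rangle)^2$ and
\begin{equation}\label{eq:U}
U(H)=\sup_{N\ge0,\,\zeta,\,\mu}\Ex\Bigl[\sup_{\|w\|\le1}\bigl\{\Psi(w)-L_H(w)\bigr\}-640\chi\,\Val(z_{1:t},\zeta_{1:N})\Bigr],
\end{equation}
with $\zeta,\mu,\Psi$ as in Lemma~\ref{lem:tree}. That lemma gives $U(\emptyset)\le0$. Taking $N=0$ gives
\begin{equation}\label{eq:Ulower}
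U(H)\ge-\inf_{\|w\|\le1}L_H(w)-640\chi\,\Val(z_{1:t}).
\end{equation}

Suppose that $U(H)<\infty$ and that the next input is $z$. Define $F(u,\xi)$ by the right-hand side of \eqref{eq:U} with two changes: add
\[
2\xi\bigl(\langle w,z\rangle-u\bigr)-\bigl(\langle w,z\rangle-u\bigr)^2
\]
inside the braces, and insert $z$ after $z_t$ in the argument of $\Val$. The function $F$ is convex in $\xi$, never equals $-\infty$, and satisfies
\begin{equation}\label{eq:F}
F(u,y-u)=(y-u)^2+U(H,z,y),\qquad \tfrac12\bigl[F(u,2)+F(u,-2)\bigr]\le U(H).
\end{equation}
The identity follows by expanding the squares. For the inequality, take any two pairs $(\zeta,\mu)$ and pad them with zeros to the same length. Form a pair that starts with $(z,u)$ and continues with one or the other according to the first sign. This pair is admissible in \eqref{eq:U}. In particular, $F(u,\cdot)$ is finite on $[-2,2]$.

Let the prediction $u$ be the point of $[-1,1]$ nearest to $\frac14[U(H,z,1)-U(H,z,-1)]$. By \eqref{eq:F}, either the two values $F(u,\pm1-u)$ coincide, or $u\in\{-1,1\}$ and the larger value corresponds to the label $y=u$. Let $Y$ be a random sign with mean $u$. In both cases, convexity gives
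\[
\max_{|y|\le1}F(u,y-u)=\Ex F(u,Y-u)\le\tfrac12\bigl[F(u,2)+F(u,-2)\bigr]\le U(H),
\]
because $Y-u$ has mean zero and lies in $[-2,2]$. Thus $(y-u)^2+U(H,z,y)\le U(H)$ for every label $y$. Summing over the rounds and using \eqref{eq:Ulower} proves the theorem.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:fixed} and~\ref{thm:umd}, the regret over a UMD ball is $O(\ln T)\,\Lambda_\ell(Z;1)$, a quantity computed on the realized design alone. Also, for any set of allowed inputs, the usual minimax regret is within the factor $640\chi$ of the value of the hardest announced design. For the $\ell_1^n$ norm and for the trace norm on $n\times n$ matrices, $\chi=O(\ln n)$. To see this, compare with $\ell_p^n$ and $S_p$ for $p=1+1/\ln n$, whose $\mathrm{UMD}_p$ constants are $O(1/(p-1))$ as $p\downarrow1$ \cite{HNVW16,Randri02}.
\end{remark}

\subsection{Necessity of a geometric assumption}

The necessary condition found in \cite{FRS17} for linear losses carries over to the square loss.

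\begin{theorem}\label{thm:necessary}
Suppose that for every $T$ some forecaster guarantees $\sup_{\|w\|\le1}\Reg_T(w)\le\rho\,\Val(Z)$ on all sequences. Then every finite predictable sequence $(v_t)$ in $E$ satisfies
\[
\Ex\Bigl\|\sum_t\eps_tv_t\Bigr\|\le2\rho\,\Ex\Bigl\|\sum_t\eps_t'v_t\Bigr\| .
\]
For $E^*=\ell_1^n$ with $n=2^T$, even the guarantee $\rho\,(1+\Val(Z))$ requires $\rho\ge c\sqrt{\ln n}$.
\end{theorem}

\begin{proof}
Use the inputs $z_t=\delta v_t$ and the labels $y_t=\eps_t$. The expected regret is at least $2\delta\,\Ex\|\sum_t\eps_tv_t\|-O(\delta^2)$. On the other hand, \eqref{eq:known_upper} with $c_t=0$ gives $\Ex\Val(Z)\le4\delta\,\Ex\|\sum_t\eps_t'v_t\|$. Let $\delta\to0$.

For the second claim, index the coordinates by $\omega\in\{-1,1\}^T$ and use binary search:
\[
z_t(\omega)=\operatorname{sign}\Bigl(\sum_{s\le T}\omega_s2^{-s}-\sum_{s<t}\eps_s2^{-s}\Bigr),\qquad y_t=\eps_t .
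\]
The coordinate $\omega=\eps$ has zero loss, so the expected regret is at least $T$. Now fix $\eps$ and sort the rounds by the thresholds $\sum_{s<t}\eps_s2^{-s}$. Each coordinate of $\sum_t\eps_t'z_t$ is then a prefix sum of signs minus the complementary suffix sum. Doob's inequality and \eqref{eq:known_upper} give $\Val(Z)=O(\sqrt T)$.
\end{proof}

\section{A polynomial-time forecaster for the trace norm}

Let $E=\R^{n_1\times n_2}$ with the operator norm, so that $E^*$ carries the trace norm. Put $n=n_1+n_2$ and
\[
D(r)=\begin{pmatrix}0&r\\ r^\top&0\end{pmatrix},\qquad
\sigma(r_{1:T})=\Bigl\|\sum_tD(r_t)^2\Bigr\|^{1/2}=\max\Bigl\{\Bigl\|\sum_tr_tr_t^\top\Bigr\|,\Bigl\|\sum_tr_t^\top r_t\Bigr\|\Bigr\}^{1/2}.
\]
Thus $\sigma$ is the supremum of the Hilbert--Schmidt norms $(\sum_t|r_tb|^2)^{1/2}$ and $(\sum_t|r_t^\top b|^2)^{1/2}$ over unit vectors $b$, which shows that it is an ideal norm. Its dual unit ball is the convex hull of the sequences $(a_tb^\top)_t$ and $(ba_t^\top)_t$ with $|b|\le1$ and $\sum_t|a_t|^2\le1$. For each such sequence, $\Ex\|\sum_t\eps_tw_t\|\le\Ex|\sum_t\eps_ta_t|\le1$. Lemma~\ref{lem:duality} with $K=1$ gives
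\begin{equation}\label{eq:sigma_lower}
\Val(Z;R)\ge\tfrac1{16}\Lambda_\sigma(Z;R).
\end{equation}

\subsection{Matrix load balancing}

The coefficients in Lemma~\ref{lem:causal} depend on future inputs. To compete with them online, we treat $D(r_t)^2$ as a load and minimize its weighted cost in each round, as in online load balancing \cite{AAFPW97} and online semidefinite programming \cite{EKN16}. The weight matrices must increase in the positive semidefinite order, which the update below ensures. Estimates similar to the second conclusion of the lemma occur in the analysis of matrix preconditioners \cite{XWWL25}.

\begin{lemma}\label{lem:balance}
Let $0\preceq A_t\preceq I$ be $n\times n$ matrices, and define
\begin{equation}\label{eq:weights}
W_0=I,\qquad W_t=W_{t-1}+\tfrac12W_{t-1}^{1/2}A_tW_{t-1}^{1/2}.
\end{equation}
Suppose that there are matrices $A_t^*\succeq0$ with $\sum_{t\le T}A_t^*\preceq I$ and $\tr(W_{t-1}A_t)\le\tr(W_{t-1}A_t^*)+1/T$ for all $t\le T$. Then
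\[
\tr W_T\le3n,\qquad \sum_{t\le T}A_t\preceq\lambda^2I,\qquad\text{where }\lambda=4+\ln(3n).
\]
\end{lemma}

\begin{proof}
Since $W_{t-1}\preceq W_T$,
\[
\tr W_T-n=\frac12\sum_t\tr(W_{t-1}A_t)\le\frac12\sum_t\tr(W_TA_t^*)+\frac12\le\frac12\tr W_T+\frac12 .
\]
This proves the first claim. It also gives $I\preceq W_t\preceq\kappa I$ with $\kappa=3n$.

Put $\Delta_t=W_t-W_{t-1}$ and, for $s>0$, $Q_t(s)=(W_t+sI)^{-1}$. As $\Delta_t\preceq W_{t-1}/2$, the matrix $M=Q_{t-1}^{1/2}\Delta_tQ_{t-1}^{1/2}$ satisfies $0\preceq M\preceq I/2$. Hence
\[
Q_{t-1}-Q_t=Q_{t-1}^{1/2}M(I+M)^{-1}Q_{t-1}^{1/2}\succeq\tfrac23Q_{t-1}\Delta_tQ_{t-1}.
\]
For a unit vector $v$, telescoping gives
\[
\sum_t|\Delta_t^{1/2}Q_{t-1}(s)v|^2\le\frac32\Bigl(\frac1{1+s}-\frac1{\kappa+s}\Bigr)\le\frac32\cdot\frac{\kappa}{(1+s)(\kappa+s)} .
\]
We now use the formula $W_{t-1}^{-1/2}=\frac1\pi\int_0^\infty Q_{t-1}(s)s^{-1/2}\,ds$ and Minkowski's integral inequality:
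\[
\Bigl(\sum_tv^\top A_tv\Bigr)^{1/2}=\Bigl(2\sum_t|\Delta_t^{1/2}W_{t-1}^{-1/2}v|^2\Bigr)^{1/2}
\le\frac{\sqrt3}\pi\int_0^\infty\sqrt{\frac{\kappa}{s(1+s)(\kappa+s)}}\,ds .
\]
The integrand is at most $s^{-1/2}$ on $(0,1)$, at most $s^{-1}$ on $(1,\kappa)$, and at most $\sqrt\kappa\,s^{-3/2}$ on $(\kappa,\infty)$. So the integral is at most $4+\ln\kappa$.
\end{proof}

\subsection{The forecaster and its regret}

\noindent\emph{Algorithm summary.} Given $T\ge2$ and $R\ge1$, put $\bar R=R\lambda^{3/2}$. Run one copy of steps 1--3 for each power of two $B\in[2,2T]$.
\begin{enumerate}
\item On receiving $z_t$, define
\[
A_t(u)=\frac{|u|^2}{B}I+\frac{\bar R^2}{B^2}D(z_t-Zu)^2,\qquad u\in\R^t .
\]
Among the vectors with $A_t(u)\preceq I$, find $c_t$ that minimizes $\tr(W_{t-1}A_t(u))$ to within $1/T$.
\item Update the weights by \eqref{eq:weights} with $A_t=A_t(c_t)$.
\item Predict by \eqref{eq:prediction}, using the matrix potential of \cite{FRS18}:
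\[
\Phi_t(x)=\frac R\theta\ln\tr\exp\Bigl(\theta D(x)-\frac{\theta^2}2\sum_{s\le t}D(r_s)^2\Bigr),\qquad \theta=\frac{R\lambda}B .
\]
\item Average the predictions of the copies by exponential weights, with rate $1/8$ and prior weights proportional to $1/B$.
\end{enumerate}

\begin{theorem}\label{thm:efficient}
This deterministic forecaster uses a number of arithmetic operations and evaluations of matrix functions that is polynomial in $n$, $T$ and $\ln R$. For every design, all labels, every $w$ of trace norm at most $R$, and every subspace $V\subset\R^T$,
\begin{equation}\label{eq:efficient}
\Reg_T(w)\le120\bigl(1+\dim V\,\ln(\bar RT)\bigr)+60\,\bar R\,\sigma(Z\Pi_V^\perp).
\end{equation}
Consequently,
\[
\sup_{\|w\|\le R}\Reg_T(w)\le C\ln^{3/2}(nRT)\,\bigl(1+\Val(Z;R)\bigr).
\]
\end{theorem}

\begin{proof}
Step~1 minimizes a convex quadratic function over the convex set
\[
\{u:\ |u|^2/B+(\bar R/B)^2\|z_t-Zu\|^2\le1\}.
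\]
This set lies in the ball of radius $\sqrt B$. Since $Ze_t=z_t$ and $B\ge2$, it contains a ball around $e_t$ of radius $c/(\bar R\sqrt T)$. Also $\|W_t\|\le(3/2)^T$. The ellipsoid method therefore performs step~1 in polynomial time, and the other steps are explicit.

Next we verify \eqref{eq:potential}. The function $\ln\tr\exp$ is convex on symmetric matrices. A standard consequence of Lieb's concavity theorem \cite[Corollary~3.3 and Lemma~4.3]{Tropp12} is that
\[
\Ex\tr\exp(H+\eps_1M)\le\tr\exp(H+M^2/2)
\]
for symmetric $H,M$. Taking $M=\theta D(r_t)$ and using the concavity of the logarithm gives \eqref{eq:potential}.

Let $\Gamma$ be the minimum of $\sum_t|c_t^*|^2+\bar R\,\sigma(r^*_{1:T})$ over all causal approximations $(c_t^*)$ of the realized design, where $r_t^*$ are the residuals. The choice $c_t^*=e_t$ shows that $\Gamma\le T$. Consider the copy with the smallest $B\ge\Gamma$, so that $B\le2(1+\Gamma)$. For a minimizer, the matrices $A_t^*=A_t(c_t^*)$ satisfy
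\[
\sum_tA_t^*\preceq\Bigl(\frac{\sum_t|c_t^*|^2}{B}+\Bigl(\frac{\bar R\,\sigma(r^*_{1:T})}B\Bigr)^2\Bigr)I\preceq I .
\]
In particular, each $c_t^*$ is feasible in step~1, and Lemma~\ref{lem:balance} applies. Since $\tr(W_{t-1}A_t)\ge n|c_t|^2/B$, its two conclusions give
\[
\sum_t|c_t|^2\le4B,\qquad \sigma(r_{1:T})^2\le\frac{B^2\lambda^2}{\bar R^2}=\frac{B^2}{R^2\lambda}.
\]
The largest eigenvalue of $D(x)$ is $\|x\|$. Hence
\[
\Phi_0(0)=\frac{B\ln n}\lambda\le B,\qquad
\Phi_T(x)\ge R\|x\|-\frac{R\theta}2\sigma(r_{1:T})^2\ge R\|x\|-\frac B2 .
\]
By Lemma~\ref{lem:reduction}, this copy has regret at most $22B$. The square loss is $1/8$-exp-concave on $[-1,1]$, and the numbers $1/B$ sum to at most one. So step~4 adds at most $8\ln B$ \cite{CBL06}, and the total is at most $60(1+\Gamma)$.

Finally, apply Lemma~\ref{lem:causal} with $\delta=1/(\bar RT)$. As $\sigma(Z)\le\sqrt T$,
\[
\Gamma\le2\dim V\,\ln(\bar RT)+\bar R\,\sigma(Z\Pi_V^\perp)+1 .
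\]
This proves \eqref{eq:efficient}. The last claim follows from \eqref{eq:sigma_lower}.
\end{proof}

\section{Applications}

Below, $\widetilde O$ hides powers of the logarithms of the horizon, the radius, and the number of rows, columns or kernels.

\subsection{Matrix completion}

Here each input is a matrix unit $e_ie_j^\top$, so the forecaster predicts one entry in each round. The entries are chosen arbitrarily and may repeat.

\begin{corollary}\label{cor:completion}
Against matrices of trace norm at most $R$, the forecaster of Theorem~\ref{thm:efficient} has regret $\widetilde O\bigl((R\sqrt n)^{2/3}T^{1/3}\bigr)$.
\end{corollary}

\begin{proof}
Fix $h>0$. For each entry requested more than $h$ times, take the indicator vector of the rounds in which it is requested. These vectors span a space $V$ with $\dim V\le T/h$. The operator $Z\Pi_V^\perp$ replaces the inputs of those rounds by zero and keeps the others. Every row and every column then receives at most $nh$ requests, so $\sigma(Z\Pi_V^\perp)\le\sqrt{nh}$. Take $h=(T/(R\sqrt n))^{2/3}$ in \eqref{eq:efficient}.
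\end{proof}

\begin{remark}
For Lipschitz losses and comparators with bounded entries, the bound of \cite{HKS12} is $\widetilde O((R\sqrt n)^{1/2}T^{1/2})$. For the square loss, Corollary~\ref{cor:completion} gives a better rate throughout the range $T\gg R\sqrt n$ in which that bound is sublinear.
\end{remark}

\subsection{Multiple kernels and $\ell_1$-constrained regression}

Let $k_1,\dots,k_N$ be kernels with $k_i(x,x)\le1$. Denote their RKHSs by $\mathcal H_i$ and their Gram matrices on $x_{1:T}$ by $K_i$. Consider the comparators $f=\sum_if_i$ with $\sum_i\|f_i\|_{\mathcal H_i}\le R$, and put
\begin{equation}\label{eq:mkl}
\Lambda=\min_{V\subset\R^T}\Bigl\{\dim V+R\max_{i\le N}\sqrt{\tr(K_i\Pi_V^\perp)}\Bigr\}.
\end{equation}

\begin{corollary}\label{cor:mkl}
A polynomial-time forecaster has regret at most $C\ln^{3/2}(NRT)(1+\Lambda)$ against this class on every sequence. On every design, the minimax regret of a forecaster that knows the design is at least $\Lambda/16$.
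\end{corollary}

\begin{proof}
The Gram--Schmidt process produces, online, vectors $\phi_{t,i}\in\R^T$ with $\langle\phi_{s,i},\phi_{t,i}\rangle=k_i(x_s,x_t)$. Let $z_t$ be the $NT\times N$ block-diagonal matrix whose $i$th block is the column $\phi_{t,i}$. Then $\|z_t\|\le1$.

The trace norm of any $NT\times N$ matrix is at least the sum of the Euclidean norms of its diagonal blocks, with equality for block-diagonal matrices. So the trace-norm ball of radius $R$ produces the same prediction sequences as our class. For block-diagonal matrices $r_t$ with blocks $r_{t,i}$ we have $\sigma(r_{1:T})^2=\max_i\sum_t|r_{t,i}|^2$, since the norm of $\sum_tr_{t,i}r_{t,i}^\top$ is at most its trace. Hence $\Lambda_\sigma(Z;R)=\Lambda$. Apply Theorem~\ref{thm:efficient} and \eqref{eq:sigma_lower}.
\end{proof}

\begin{remark}
Kernels of rank one give regression over the $\ell_1$ ball. In this case $\Lambda=\min_m\{m+Rd_m\}$, where $d_m$ is the Kolmogorov $m$-width in $\R^T$ of the set of $N$ feature columns. Up to logarithms, the choices $m=0$ and $m=N$ recover the classical rates $R\sqrt T$ and $N$ \cite{GY14}. Intermediate values exploit correlations between the features. For example, let the features be indicators of sets from a class of fixed VC dimension $v\geq1$. Haussler's bound \cite{Haussler95} gives $d_m=O(\sqrt T\,m^{-1/(2v)})$ on every design. The regret is then $\widetilde O((R^2T)^{v/(2v+1)})$, although the inputs are adversarial and the forecaster knows nothing about this structure.
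\end{remark}

\subsection{Dynamic regret in an RKHS}

Let $k$ be a kernel on $X$ with $k(x,x)\le1$ and RKHS $\mathcal H$. The comparator is now a sequence $f_{1:T}$ in $\mathcal H$, which predicts $f_t(x_t)$ in round $t$. Write
\[
P_T=\sum_{t\ge2}\|f_t-f_{t-1}\|_{\mathcal H},\qquad \mathcal F(F,P)=\{f_{1:T}:\ \|f_1\|_{\mathcal H}\le F,\ P_T\le P\}.
\]
As in \cite{JROC25}, we regard a comparator sequence as one function of $(t,x)$. Let $K^{(i)}$ be the matrix with entries $k(x_s,x_t)\mathbf 1_{\{s,t\ge i\}}$, and put
\[
\eta_i(V)=\sqrt{\tr(K^{(i)}\Pi_V^\perp)},\qquad
\Lambda(F,P)=\min_{V\subset\R^T}\Bigl\{\dim V+\max\bigl\{F\eta_1(V),\,P\max_{i\ge2}\eta_i(V)\bigr\}\Bigr\}.
\]

\begin{corollary}\label{cor:dynamic}
There is a polynomial-time forecaster whose regret against $\mathcal F(F,P)$ is at most $C(\ln T)^{3/2}(1+\Lambda(F,P))$, on every sequence and simultaneously for all $F,P\in[1/T,T]$. Even if the design, $F$ and $P$ are known, the minimax regret is at least $\Lambda(F,P)/16$.
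\end{corollary}

\begin{proof}
On pairs $(t,x)$ consider the kernels
\[
k_1=(F/T)^2k(x,x'),\qquad k_i=(P/T)^2k(x,x')\mathbf 1_{\{t,t'\ge i\}},\quad 2\le i\le T .
\]
A sequence $f_{1:T}$ decomposes uniquely into $f_1$ and its increments. The sum of the corresponding norms is $T(\|f_1\|_{\mathcal H}/F+P_T/P)$. So $\mathcal F(F,P)$ lies between the balls of radii $T$ and $2T$. For the radius $T$, the quantity \eqref{eq:mkl} equals $\Lambda(F,P)$. Corollary~\ref{cor:mkl} now proves both claims for known $F$ and $P$.

To remove this knowledge, aggregate the $O(\ln^2T)$ forecasters with $F,P\in\{T2^{-j}:j\ge0\}\cap[1/T,T]$ by exponential weights. Rounding $F$ and $P$ up to this grid at most doubles $\Lambda(F,P)$.
\end{proof}

For a subspace $H\subset\mathcal H$ put $\mathcal E(H)=\sup_{x\in X}\operatorname{dist}(k(\cdot,x),H)$. The slow approximation regime of \cite{RK26} is the assumption that there are subspaces $H_m$ with $\dim H_m\le m$ and $\mathcal E(H_m)=O(m^{-\beta})$, where $\beta>0$.

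\begin{corollary}\label{cor:rates}
Under this assumption put $a=1/(2\beta+2)$. A polynomial-time forecaster, which knows neither $\beta$ nor the spaces $H_m$, has regret
\[
\widetilde O\bigl(T^a(1+P_T)^{1-a}+T^{1/3}P_T^{2/3}\bigr)
\]
against every sequence with $\max_t\|f_t\|_{\mathcal H}\le1$.
\end{corollary}

\begin{proof}
Put $b=\min\{\beta,1/2\}$, and let $m=2^J\le T$. Repeated halving splits $\{1,\dots,T\}$, at level $j\le J$, into $2^j$ intervals of length at most $2T/2^j$. Let $V$ be spanned by the vectors $(\mathbf 1_{\{t\in I\}}g(x_t))_{t\le T}$, where $I$ is an interval of level $j\in\{1,\dots,J\}$ and $g\in H_{m/2^j}$. Then $\dim V\le mJ$.

The number $\eta_i(V)^2$ is the squared distance from $(\mathbf 1_{\{t\ge i\}}k(\cdot,x_t))_{t\le T}$ to $\mathcal H\otimes V$. The set $\{i,\dots,T\}$ is a disjoint union of at most one interval of each level $1,\dots,J$ and a remainder inside an interval of level $J$. Approximate $k(\cdot,x_t)$ by its projection onto $H_{m/2^j}$ on the interval of level $j$, and by zero on the remainder. This gives
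\[
\eta_i(V)^2\le\frac{2T}m+\sum_{j=1}^J\frac{2T}{2^j}\,\mathcal E(H_{m/2^j})^2=O\bigl((J+1)Tm^{-2b}\bigr).
\]
Adding the evaluations of $H_{m'}$ to $V$ also makes $\eta_1(V)=O(\sqrt T(m')^{-\beta})$. We optimize over $m$ and $m'$ in Corollary~\ref{cor:dynamic} and obtain the regret bound
\begin{equation}\label{eq:block}
\widetilde O\bigl(T^a+(P_T^2T)^{\max\{a,1/3\}}\bigr).
\end{equation}
If $P_T>T$ or the optimal $m$ exceeds $T$, then \eqref{eq:block} holds because the regret is at most $4T$. If $P_T<1/T$, we use $P=1/T$.

The bound \eqref{eq:block} suffices unless $a>1/3$ and $1<P_T\le T$. In that case choose a power of two $q\in(P_T/2,P_T]$, and restart the forecaster on $q$ blocks of length at most $2T/q$. Let $P^{(j)}$ be the path length within block $j$. Since $2a<1$, the total regret is
\[
\widetilde O\Bigl((T/q)^a\sum_{j\le q}\bigl(1+P^{(j)}\bigr)\Bigr)=\widetilde O\bigl(T^aP_T^{1-a}\bigr).
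\]
Exponential weights over $q=1,2,4,\dots$, with $q\le T$, remove the need to know $q$.
\end{proof}

\begin{remark}
For the Mat\'ern kernel of smoothness $\nu$ on a bounded Lipschitz domain in $\R^d$, the assumption holds with $\beta=\nu/d$ \cite[Section~6]{RK26}. For $\nu=1$ there is an extra logarithm, which $\widetilde O$ absorbs. The bound of \cite{RK26} and ours are, respectively,
\[
\widetilde O\Bigl(T^{\frac d{\nu+d}}+T(P_T/T)^{\frac\nu{2\nu+d}}\Bigr)
\qquad\text{and}\qquad
\widetilde O\Bigl(T^{\frac d{2(\nu+d)}}+T(P_T/T)^{\min\{\frac23,\frac{2\nu+d}{2\nu+2d}\}}\Bigr).
\]
Both terms improve for all $\nu$ and $d$, and the first is the static rate of KAAR \cite{ZGGR21}. This answers the question at the end of \cite[Section~6]{RK26}. Both terms also improve on the random-feature bound $\widetilde O(\sqrt T+T^{2/3}P_T^{1/3})$ of \cite{Rokhlin25}. For $\nu\ge d/2$ the cost of drift is $T^{1/3}P_T^{2/3}$, which is the optimal order already in finite dimension \cite{BW21,Wang26,Li26}.
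\end{remark}

\section{Conclusion}

Subspace approximation describes online regression over the ball of any norm up to logarithms, provided that the subspace is chosen for the realized design. For UMD norms, the forecaster loses only a constant factor by not knowing that design. For the trace norm and the constraints that embed in it, it loses only logarithmic factors and runs in polynomial time.

Three questions remain. There is a gap between the sufficient condition of Theorem~\ref{thm:umd} and the necessary condition of Theorem~\ref{thm:necessary}; for the $\ell_1^n$ ball, the best competitive ratio lies between $c\sqrt{\ln n}$ and $C\ln n$. The forecaster of Theorem~\ref{thm:umd} is not efficient, and we do not know an efficient one for a general UMD norm. Finally, our forecasters use a known bound on the labels, and the efficient one solves a convex program in each round. It would be useful to obtain the same guarantees at a cost closer to that of the VAW ensembles in \cite{RK26}.

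\end{document}
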